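# A Likelihood-Ratio Proof of the Worst-class Guarantee for Robust Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2022) proved that a student distilled by margin-based distributionally robust optimization nearly attains the best worst-class cross-entropy in its function class. Their proof treats training as a zero-sum game and calls on a regret bound, a Chernoff bound and a minimax theorem. We give a short proof that uses none of these. On the training sample, each iterate is a Bayes posterior, so the likelihood ratio of any competitor against it has mean one. This bounds the normalizer in the update of the class weights, and the theorem follows because no weight can exceed one. We recover the original constants and drop the condition on the size of the validation set. The same argument allows any step size up to 1, which improves the optimization error after $K$ rounds from $O(1/\sqrt K)$ to $O(1/K)$.

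## 1 Introduction

A student trained on a teacher's predictions can be accurate on average and still do badly on rare classes [2]. Wang et al. [1] address this by alternating two steps: increase the weights of classes with large validation loss, then refit the student with a margin-based loss built from those weights. Their main theoretical result [1, Theorem 4] bounds the excess worst-class risk of the averaged student by the teacher's approximation error, two estimation errors, and an optimization error.

Their proof has several stages. It identifies the minimizers of the margin-based loss, shows that they also minimize a weighted empirical risk, and deduces that they are approximate best responses in a population game. A Chernoff bound then controls the payoffs, so that the regret theorem for exponentiated gradient (EG) applies. Sion's minimax theorem leads back to the worst-class objective.

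In this note we observe that the first stage already gives what is needed, through one application of the fact that probabilities sum to one. Our contributions are:

(i) We prove a one-step inequality for the iterates (Proposition 1). It takes the place of both the best-response analysis and the second-order estimate inside the regret theorem.

(ii) We deduce the guarantee of [1] with its constants (Theorem 2). The only tools are Jensen's inequality and a union bound over two events.

(iii) At no extra cost, we remove the lower bound on the validation size and obtain optimization error $(\log m+B)/K$ at unit step size, for $m$ classes and losses bounded by $B$.

**Related Work.** *Worst-class learning through games:* The algorithm builds on Narasimhan and Menon [3] and on the logit-adjusted loss of Menon et al. [4]. Its analysis in [1], the only earlier proof of the theorem that we know, follows the scheme of multiplicative weights against best responses [5, 6]. Wei et al. [7] obtain a related guarantee for post-hoc adjustment, also with a small step size and a minimum validation size. We reuse three steps from this literature and prove each of them below: the form of the margin-loss minimizer [4, 1], the bound on the approximation error [1], and the telescoping of multiplicative weights [5].

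*Likelihood ratios and Arimoto–Blahut iterations:* The mean-one property of a likelihood ratio is classical. In learning theory it is the central condition for well-specified log loss [8, Example 2.2]. Rates of order $\log(m)/K$ for multiplicative updates of a channel's input distribution go back to Arimoto [9], and He et al. [10] explain them through mirror descent.

The closest relative of our argument is a variant of that iteration for maximizing conditional entropy, studied by Yousef et al. [11] following Nedić et al. [12]. It coincides with the weight update below when the step size is 1 and the two samples are equal. The analysis in [11] also bounds the normalizer, and then tracks the relative entropy to an optimal prior. We compare directly with an arbitrary scorer. This needs no optimal prior or duality, and it lets the sampling errors pass through additively.

## 2 Problem Setup

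Let $D$ be a distribution on $\mathcal X\times[m]$, with $m\ge2$. Write $\eta_y(x)=\mathbb P(Y=y\mid X=x)$ and $\pi_y=\mathbb E_x[\eta_y(x)]>0$. A *scorer* is a function $f:\mathcal X\to\mathbb R^m$. The loss throughout is the cross-entropy $\ell(y,z)=-\log\operatorname{softmax}_y(z)$, which is nonnegative and convex in $z$.

**Robust objective.** The risk on class $y$ and the worst-class risk are

$$
\psi_y(f)=\frac1{\pi_y}\mathbb E_x\big[\eta_y(x)\,\ell(y,f(x))\big],\qquad L^{\rm rob}(f)=\max_{y\in[m]}\psi_y(f).
$$

**Distilled risks.** Fix a teacher $p^t=\operatorname{softmax}(f^t)$ and a training sample $S\sim D^n$ with inputs $x_1,\dots,x_n$. Put $\pi^t_y=\mathbb E_x[p^t_y(x)]$ and $\hat\pi^t_y=\frac1n\sum_i p^t_y(x_i)$, and define

$$
\phi_y(f)=\frac1{\pi^t_y}\mathbb E_x\big[p^t_y(x)\,\ell(y,f(x))\big],\qquad
\hat\phi_y(f)=\sum_{i=1}^n\frac{p^t_y(x_i)}{n\hat\pi^t_y}\,\ell(y,f(x_i)).
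$$

Let $\hat\phi^{\rm val}_y$ be the analogue of $\hat\phi_y$ on a validation sample $S^{\rm val}\sim D^{n^{\rm val}}$, normalized by the teacher's marginal on that sample. Both empirical risks are thus weighted averages of losses.

## 3 The Robust Distillation Algorithm

For a probability vector $p$, scores $z$ and positive costs $c$, the margin-based loss of [1] is

$$
\begin{aligned}
\mathcal L^{\rm mar}(p,z;c)&=\frac1m\sum_y p_y\log\Big(1+\sum_{j\ne y}e^{\log(c_y/c_j)-(z_y-z_j)}\Big)\\
&=-\frac1m\sum_y p_y\log\operatorname{softmax}_y(z-\log c).
\end{aligned}\tag{1}
$$

**Algorithm 1** (Distilled margin-based DRO [1]). Take a class $\mathcal F$ of scorers, a step size $\gamma>0$, any $f^0\in\mathcal F$, and uniform weights $\lambda^0$. For $k=0,\dots,K-1$, set

$$
\lambda^{k+1}_y=\frac{\lambda^k_y\,e^{\gamma\hat\phi^{\rm val}_y(f^k)}}{W_k},\qquad\text{where } W_k=\sum_j\lambda^k_j\,e^{\gamma\hat\phi^{\rm val}_j(f^k)},\tag{2}
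$$

$$
f^{k+1}\in\operatorname*{argmin}_{f\in\mathcal F}\ \frac1n\sum_{i=1}^n\mathcal L^{\rm mar}\big(p^t(x_i),f(x_i);\lambda^{k+1}/\hat\pi^t\big).
$$

Return $\bar f^s=\frac1K\sum_{k=1}^Kf^k$.

**Initial weights.** The uniform start is implicit in [1], where it is the source of the $\log m$ in the regret bound. Appendix B gives the bound for other starts and shows that the start cannot be left arbitrary.

## 4 Theoretical Analysis

We work under the hypotheses of [1, Theorem 4], with the first one weakened.

* **(A1)** For each cost vector $c=\lambda^k/\hat\pi^t$ with $k\in[K]$, some $g\in\mathcal F$ satisfies $\operatorname{softmax}_y(g(x_i))\propto c_y\,p^t_y(x_i)$ at every training input.
* **(A2)** $\ell(y,f(x))\le B$ for all $f\in\mathcal F$, $x$ and $y$.
* **(A3)** For each sample size $N$ and each $\delta\in(0,1)$, with probability at least $1-\delta$, the empirical risks on a sample from $D^N$ satisfy $|\phi_y(f)-\hat\phi_y(f)|\le\Delta(N,\delta)$ for all $f\in\mathcal F$ and $y$.

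In [1], the class $\mathcal F$ is assumed to contain the teacher and to be closed under linear transformations. This is used there in the sense that class-wise rescalings of the teacher's probabilities stay in $\mathcal F$. Assumption (A1) asks only for the rescalings that the algorithm meets. Unlike closure under all rescalings, it is compatible with a bounded cross-entropy (Appendix B).

**How does an iterate compare with a competitor?** The usual game argument uses the fact that the $\lambda^k$-weighted mean of the excess risks of $f^k$ is at most zero. For the cross-entropy, one can directly bound their exponential moment, which is the quantity that the normalizer in (2) calls for.

**Proposition 1.** *Assume (A1) and let $0<\gamma\le1$. For every $k\in[K]$ and every scorer $f$,*

$$
\sum_y\lambda^k_y\,e^{\gamma\left(\hat\phi_y(f^k)-\hat\phi_y(f)\right)}\le1 .
$$

**Worst-class guarantee.** Multiplying the updates (2) together now gives the theorem.

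**Theorem 2.** *Assume (A1)–(A3) and fix $\delta\in(0,1)$.*

*(a) If $0<\gamma\le1$, then with probability at least $1-\delta$ over $S$ and $S^{\rm val}$,*

$$
\begin{aligned}
L^{\rm rob}(\bar f^s)\le\inf_{f\in\mathcal F}L^{\rm rob}(f)
&+\underbrace{2\Delta(n^{\rm val},\delta/2)+2\Delta(n,\delta/2)}_{\text{estimation}}\\
&+\underbrace{2B\max_y\mathbb E_x\left|\frac{p^t_y(x)}{\pi^t_y}-\frac{\eta_y(x)}{\pi_y}\right|}_{\text{approximation}}
+\underbrace{\frac{\log m+\gamma B}{\gamma K}}_{\text{optimization}} .
\end{aligned}
$$

*(b) If $Z\ge\max_y1/\pi^t_y$ and $\gamma=\frac1{2BZ}\sqrt{\frac{\log m}K}$, then $\gamma\le1$ and the optimization term is at most $4BZ\sqrt{\frac{\log m}K}$.*

Both results are proved in full in Appendix A. Together, (a) and (b) give Theorem 4 of [1] without its hypothesis $n^{\rm val}\ge8Z\log(2m/\delta)$. The choice $\gamma=1$ gives an optimization term of $(\log m+B)/K$, with no factor $Z$.

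**Where is the saving?** The Chernoff bound and the minimax theorem could be removed from the original proof by careful bookkeeping. What would remain is the standard game argument, which controls $W_k$ in two stages. The regret analysis first bounds $\log W_k$ by $\gamma$ times a weighted mean of losses, plus a remainder of order $\gamma^2B^2$. A separate best-response lemma then bounds that mean. The step size has to be small to absorb the remainder.

Proposition 1 bounds $W_k$ in one stage and leaves no remainder. This is why the proof becomes shorter while the rate improves.

## References

[1] S. Wang, H. Narasimhan, Y. Zhou, S. Hooker, M. Lukasik, A. K. Menon. Robust distillation for worst-class performance. arXiv:2206.06479, 2022. Conference version: UAI 2023, PMLR 216:2237–2247. Numbering refers to the 2022 version.

[2] M. Lukasik, S. Bhojanapalli, A. K. Menon, S. Kumar. Teacher's pet: understanding and mitigating biases in distillation. arXiv:2106.10494, 2021.

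[3] H. Narasimhan, A. K. Menon. Training over-parameterized models with non-decomposable objectives. NeurIPS, 2021.

[4] A. K. Menon, S. Jayasumana, A. S. Rawat, H. Jain, A. Veit, S. Kumar. Long-tail learning via logit adjustment. ICLR, 2021.

[5] Y. Freund, R. E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior* 29:79–103, 1999.

[6] R. S. Chen, B. Lucier, Y. Singer, V. Syrgkanis. Robust optimization for non-convex objectives. NeurIPS, 2017.

[7] J. Wei, H. Narasimhan, E. Amid, W.-S. Chu, Y. Liu, A. Kumar. Distributionally robust post-hoc classifiers under prior shifts. ICLR, 2023.

[8] T. van Erven, P. D. Grünwald, N. A. Mehta, M. D. Reid, R. C. Williamson. Fast rates in statistical and online learning. *JMLR* 16, 2015. arXiv:1507.02592.

[9] S. Arimoto. An algorithm for computing the capacity of arbitrary discrete memoryless channels. *IEEE Transactions on Information Theory* 18:14–20, 1972.

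[10] K. He, J. Saunderson, H. Fawzi. A Bregman proximal perspective on classical and quantum Blahut–Arimoto algorithms. arXiv:2306.04492, 2023.

[11] M. Yousef, B. Ansbacher, D. H. Wolpert. Minimax entropy production for arbitrary processes. arXiv:2610.03478, 2026.

[12] N. Nedić, M. Kovačević, D. Čapko, S. Vukmirović. *Probability and Mathematical Statistics* 45:115, 2025, as cited in [11].

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Put $c=\lambda^k/\hat\pi^t$. By Gibbs' inequality, the cross-entropy (1) is minimized over $z$ exactly when $\operatorname{softmax}(z-\log c)=p$, that is, when $\operatorname{softmax}_y(z)\propto c_yp_y$. By (A1), some member of $\mathcal F$ attains this minimum at all training inputs at once. The minimizer $f^k$ must therefore do so too.

Draw a class $Y$ and an index $I$ with

$$
\mathbb P(Y=y,\ I=i)=\lambda^k_y\cdot\frac{p^t_y(x_i)}{n\hat\pi^t_y}=\frac{c_y\,p^t_y(x_i)}n .
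$$

Then $Y\sim\lambda^k$, and by the previous paragraph $\mathbb P(Y=y\mid I=i)=\operatorname{softmax}_y(f^k(x_i))$. The excess loss $R=\ell(Y,f^k(x_I))-\ell(Y,f(x_I))$ thus satisfies

$$
\mathbb E[R\mid Y=y]=\hat\phi_y(f^k)-\hat\phi_y(f),\qquad
\mathbb E[e^R\mid I=i]=\sum_y\operatorname{softmax}_y(f(x_i))=1 .
$$

Since the exponential is convex and $u\mapsto u^\gamma$ is concave, Jensen's inequality gives

$$
\sum_y\lambda^k_y\,e^{\gamma(\hat\phi_y(f^k)-\hat\phi_y(f))}
=\mathbb E\,e^{\gamma\mathbb E[R\mid Y]}\le\mathbb E\,e^{\gamma R}\le\big(\mathbb E\,e^R\big)^\gamma=1.\qquad\blacksquare
$$

### A.2 Proof of Theorem 2

**(a)** Write $\epsilon=\Delta(n,\delta/2)$, $\epsilon'=\Delta(n^{\rm val},\delta/2)$ and $A=B\max_y\mathbb E_x|p^t_y(x)/\pi^t_y-\eta_y(x)/\pi_y|$. With probability at least $1-\delta$, the following hold on all of $\mathcal F$ and for all $y$:

$$
|\psi_y-\phi_y|\le A,\qquad|\hat\phi_y-\phi_y|\le\epsilon,\qquad|\hat\phi^{\rm val}_y-\phi_y|\le\epsilon'.\tag{3}
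$$

The first follows by subtracting the definitions and using $0\le\ell\le B$. The other two are (A3) with a union bound. The rest of the argument takes place on this event.

Fix $f\in\mathcal F$ and let $M=L^{\rm rob}(f)+A+2\epsilon+\epsilon'$. By (3), $\hat\phi_y(f)\le L^{\rm rob}(f)+A+\epsilon$, and so

$$
\hat\phi^{\rm val}_y(f^k)\le\hat\phi_y(f^k)+\epsilon+\epsilon'\le\hat\phi_y(f^k)-\hat\phi_y(f)+M .
$$

Proposition 1 now gives $W_k\le e^{\gamma M}$ for every $k\in[K]$. Define $\lambda^{K+1}$ by one further use of (2). For each $y$,

$$
1\ \ge\ \lambda^{K+1}_y\ \ge\ \lambda^1_y\exp\Big(\gamma\sum_{k=1}^K\big(\hat\phi^{\rm val}_y(f^k)-M\big)\Big).\tag{4}
$$

Using the convexity of $\ell$, then (3), then the logarithm of (4), we get

$$
\psi_y(\bar f^s)\le\frac1K\sum_{k=1}^K\psi_y(f^k)
\le A+\epsilon'+\frac1K\sum_{k=1}^K\hat\phi^{\rm val}_y(f^k)
\le A+\epsilon'+M+\frac{\log(1/\lambda^1_y)}{\gamma K}.\tag{5}
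$$

Here $A+\epsilon'+M=L^{\rm rob}(f)+2A+2\epsilon+2\epsilon'$. Also $\lambda^1_y\ge e^{-\gamma B}/m$ by (2), because each $\hat\phi^{\rm val}_j(f^0)$ is an average of losses and so lies in $[0,B]$. Taking the maximum over $y$ and the infimum over $f$ proves (a).

**(b)** Some coordinate of any softmax is at most $1/m$, so $B\ge\log m$. Since $Z,K\ge1$ and $m\ge2$,

$$
\gamma B\le\tfrac12\sqrt{\log m}\le\log m\le B .
$$

Hence $\gamma\le1$, and

$$
\frac{\log m+\gamma B}{\gamma K}\le\frac{2\log m}{\gamma K}=4BZ\sqrt{\frac{\log m}K}.\qquad\blacksquare
$$

## Appendix B: Remarks on the Hypotheses

Nothing in this appendix is used in the proofs above.

**The assumptions can hold together.** Suppose $p^t_y(x)\ge e^{-L}$ everywhere. Write $\operatorname{osc}(b)=\max_jb_j-\min_jb_j$ for $b\in\mathbb R^m$, and take

$$
\mathcal F=\{\log p^t+b:\operatorname{osc}(b)\le2L\},\qquad f^0=\log p^t,\qquad\gamma\le1 .
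$$

The loss of $\log p^t+b$ on class $y$ is within $L$ of $\max_jb_j-b_y$, so (A2) holds with $B=3L$. Modulo constant vectors, $b$ ranges over a compact set on which the loss is Lipschitz. The uniform law of large numbers therefore gives (A3) with $\Delta(N,\delta)\to0$.

For (A1), put $b^k=\log(\lambda^k/\hat\pi^t)$. Then $\operatorname{osc}(b^1)\le\gamma L+L\le2L$. If $\operatorname{osc}(b^k)\le2L$, then $f^k=\log p^t+b^k$ up to a constant vector. By (2), again up to a constant vector, $b^{k+1}=(1-\gamma)b^k+\gamma r$ with $\|r\|_\infty\le L$. Hence $\operatorname{osc}(b^{k+1})\le2L$, and (A1) holds for every $K$.

**Other initial weights.** Inequality (5) holds for any positive $\lambda^0$. It gives Theorem 2(a) with $\log m$ replaced by $\max_y\log(1/\lambda^0_y)$.

Some dependence on the start is necessary. Take $m=2$, a single input, $p^t=\eta=(\frac12,\frac12)$ and $\mathcal F=\{z:|z_1-z_2|\le3\}$. The estimation and approximation errors then vanish. Start from $f^0=0$ and $\lambda^0_1/\lambda^0_2=e^3$. The updates give $f^k_1-f^k_2=3(1-\gamma)^{k-1}$, so the averaged student has score gap

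$$
d=\frac{3\big(1-(1-\gamma)^K\big)}{\gamma K}.
$$

Its excess worst-class risk is $\log\frac{1+e^d}2\ge d/2$. With the step size of Theorem 2(b), $\gamma K\to\infty$ as $K\to\infty$. Since $3/2>2\log2$, the excess eventually exceeds $2\log2/(\gamma K)=4BZ\sqrt{(\log2)/K}$.
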